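# Reconstructing Strings from Substrings over Large Alphabets: Average-Case and Deterministic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle hides a string of known length $n$ over $\sigma$ symbols and tells us whether a string of our choice is a substring of it. For $\sigma=2$, reconstruction takes $n+o(n)$ queries both on average and in the worst case. We show that large alphabets behave differently. Write $n=\lambda\sigma^k$, where $k\ge1$ is an integer and $1\le\lambda<\sigma$. The average complexity for a uniformly random string is $\Theta(n(\sigma/\lambda+\lambda))$. It is $(1+o(1))\,n(\sigma/\lambda+\lambda/4)$ when both $\lambda$ and $\sigma/\lambda$ tend to infinity. Thus, for large $\sigma$, the cost per symbol oscillates between about $\sqrt\sigma$ and $\Theta(\sigma)$ as $n$ grows. In the worst case, the bounds known since 1995 are about $\sigma n/4$ and $(\sigma-1)n$, and we improve both for large $\sigma$. A deterministic algorithm uses at most $(2-\sqrt2)\sigma n+O(\sigma^{2/3}n)$ queries for all $n\ge\sigma$. Every deterministic algorithm needs $(\sigma/2-4)n$ queries once $n$ is sufficiently large in terms of $\sigma$.

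## 1 Introduction

Skiena and Sundaram [10] introduced string reconstruction from substrings as a model of interactive sequencing by hybridization. An oracle holds a string $X$ of length $n$ over an alphabet of size $\sigma$. We may repeatedly choose a string and ask whether it occurs in $X$. The task is to identify $X$ with few queries.

Their algorithm starts from one known substring, a *seed*, and extends it symbol by symbol at a cost of about $\sigma-1$ queries per symbol. For binary strings this is within $O(\log n)$ of the information-theoretic bound $n$. Iwama, Teruyama and Tsuyama [5] reduced the gap to a constant on average, and also by a randomized algorithm with any fixed positive failure probability. That algorithm sometimes queries a short suffix of the current string with its last symbol changed. A No is stored and used whenever the same context returns. A Yes provides a *second seed* elsewhere in $X$.

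On binary strings this device can save only a lower-order term, and a random string is essentially as hard as the worst one. Over a larger alphabet there is much more room above the information-theoretic bound $n\log_2\sigma$. How much are additional seeds worth there, and is a random string still as hard as the worst one?

**Our Contribution.** On average, additional seeds can save a factor of order $\sqrt\sigma$, and whether they do depends on the fractional part of $\log_\sigma n$. Let $n=\lambda\sigma^k$ with an integer $k\ge1$ and $1\le\lambda<\sigma$. We prove that the average complexity is
$$n\left(\frac{\sigma}{\lambda}+\frac{\lambda}{4}\right)$$
up to absolute constant factors, and up to a factor $1+o(1)$ when $\min\{\lambda,\sigma/\lambda\}\to\infty$ (Theorem 4). The first term pays for finding the substrings of length $k+1$, and the second for putting them in order. If $n$ is a power of $\sigma$, a random string needs $\Theta(\sigma n)$ queries. If $\lambda\approx2\sqrt\sigma$, it needs only about $\sqrt\sigma\,n$. In contrast, even randomized algorithms need about $\sigma n/4$ queries in the worst case, for large $\sigma$ and all sufficiently large $n$ (Theorem 5).

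In the worst case, additional seeds save a constant factor on large alphabets. We give a deterministic algorithm that uses at most $(2-\sqrt2)\sigma n+O(\sigma^{2/3}n)$ queries for all $n\ge\sigma$, where $2-\sqrt2<0.586$ (Theorem 3). It collects seeds around contexts that have many continuations, and it gives priority to seeds that have not yet been placed. Apart from a few exceptions, each failure of this guess forces extra branching among the substrings of $X$. The total amount of branching is limited by $n$.

We also raise the deterministic lower bound to $(\sigma/2-4)n$ for $n$ sufficiently large in terms of $\sigma$ (Theorem 5). This bound holds even if the oracle reports the number of occurrences, and for that oracle it is tight up to $O(n)$. For the Yes/No oracle, the gap between $1/2$ and $2-\sqrt2$ remains open.

**Related Work.** Skiena and Sundaram [10] proved the upper bound $(\sigma-1)n+O(\log n+\sigma)$. Using de Bruijn sequences, they also proved the lower bound $\sigma n/4-O(n)$, which holds for the counting oracle too. Richomme and Rosenfeld [9] improved the upper bound to $(\sigma-1)(n+2)+\lceil\frac12\log_2n\rceil+3$, and noted that the large gap persists for counting queries. Better bounds are known for periodic strings [1] and compressible strings [3].

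Random strings have been studied in the model with few rounds of queries [7, 4, 11], where $O(n)$ queries per round suffice for a fixed alphabet. Querying all strings of one length and using the answers to filter longer candidates is a standard idea from that line of work. We know of no earlier determination of how the average complexity depends on $\sigma$.

Our deterministic algorithm develops the short queries and second seeds of [5]. Our lower bounds use minimal forbidden words [2] and the rearrangements of Ukkonen [12] and Pevzner [8], which preserve the substrings of a given length. The hard worst-case instances adapt the de Bruijn instances of [10]. Locally, ordering the substrings resembles learning a hidden perfect matching between two sets of size $s$ by edge queries. That problem takes $\binom s2$ deterministic and $\Theta(s^2)$ randomized queries [6]. All the statements we need about it are proved below.

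**Notations.** The alphabet $\Sigma$, its size $\sigma\ge2$, and the length $n$ are known. A *$k$-gram* is a string of length $k$. We write $\mathrm{Sub}(S)$ for the set of substrings of $S$, so $\mathrm{Query}(S)$ is Yes exactly when $S\in\mathrm{Sub}(X)$. Let
$$\mathrm{Left}(w)=\{a\in\Sigma: aw\in\mathrm{Sub}(X)\},\qquad \mathrm{Right}(w)=\{b\in\Sigma: wb\in\mathrm{Sub}(X)\}.$$
All algorithms must always output $X$. We consider three optimal query complexities:

- $\mathrm{Det}(\sigma,n)$ is the worst-case cost of deterministic algorithms.
- $\mathrm{Ran}(\sigma,n)$ is the worst-case expected cost of randomized algorithms.
- $\mathrm{Avg}(\sigma,n)$ is the expected cost for a uniformly random $X$. Randomization does not change it, since we can fix the best coin flips.

We write $x^+=\max\{x,0\}$. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

## 2 Basic Algorithm

The baseline, which we call Basic, is the simplest form of the extension method of [10]. It keeps a substring $I$, initially empty. In a *right step* it queries $Ib$ for one symbol $b$ after another, and replaces $I$ by $Ib$ at the first Yes. If all answers are No, the step *fails*, and $I$ occurs in $X$ only as a suffix. Basic then makes *left steps*, which prepend symbols in the same way, until $|I|=n$. No left step can fail. Both of our algorithms have these two phases and are correct for the same reason.

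If the symbols are tried in random order, a step that succeeds costs at most $(\sigma+1)/2$ queries in expectation. Suppose instead that we know the symbol counts $n_1\ge\dots\ge n_\sigma$ of $X$ and try the symbols in this order. Then the successful steps cost $\sum_i i\,n_i\le(\sigma+1)n/2$ in total. Adding the failed step gives the following.

**Theorem 1.** *We have $\mathrm{Ran}(\sigma,n)\le(\sigma+1)n/2+\sigma$. The same bound holds deterministically if the symbol counts are given.*

## 3 Average-Case Algorithm

We buy all seeds of length $k+1$ in advance and prefer those that have not yet been placed. Let $n=\lambda\sigma^k$ with $k\ge1$ and $1\le\lambda<\sigma$.

```
Algorithm 1: AllSeeds
1  Query every (k+1)-gram. Those answered Yes are the seeds.
2  I ← any seed
3  repeat the following right step until it fails:
4      v ← the last k symbols of I
5      list the symbols b such that vb is a seed: first those with
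         vb ∉ Sub(I), in random order, and then the others
6      query Ib in this order; at the first Yes, set I ← Ib
7  make the symmetric left steps until |I| = n; return I
```

Let $d_v$ be the number of occurrences of the $k$-gram $v$ in $X$. Put $N=n-k+1$ and $\mu=N/\sigma^k\le\lambda$. The $j$-grams at two distinct positions of a random string agree with probability exactly $\sigma^{-j}$, even if they overlap. To see this, reveal the symbols from left to right. Consequently
$$\mathbb E\sum_v d_v^2=N+\frac{N(N-1)}{\sigma^k}\le N(1+\lambda),\qquad \mathbb E\sum_v(d_v-\mu)^2\le n.\tag{1}$$

Line 1 costs $\sigma^{k+1}=n\sigma/\lambda$ queries. The failed right step and the first left step cost at most $2\sigma\le2n$ together. Consider any other step, made from the $k$-gram $v$, and let $j$ be the number of occurrences of $v$ in $I$ at that time. Each such step starts from the most recently added $k$-gram. Hence each pair $(v,j)$ arises at most once, and $1\le j\le d_v$. There are two kinds of steps.

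First, suppose that some seed outside $\mathrm{Sub}(I)$ gives a valid extension. Fix an occurrence of $I$ in $X$. Inside it, $j-1$ occurrences of $v$ already have a neighboring symbol on the relevant side. So the first part of the list in Line 5 has at most $d_v-j+1$ symbols, and the expected cost of the step is at most $(d_v-j+2)/2$. By (1), these steps have total expected cost at most
$$\mathbb E\sum_v\frac{d_v(d_v+3)}4\le n\left(\frac\lambda4+1\right).$$

Otherwise the step costs at most $d_v$ and adds a $(k+1)$-gram that is already in $I$. The number of these steps is at most the number of pairs of positions with equal $(k+1)$-grams. Its expectation is at most $n^2/(2\sigma^{k+1})=n\lambda/(2\sigma)$. The steps with $d_v\le2\lambda$ therefore cost at most $n\lambda^2/\sigma$ in expectation. If $d_v>2\lambda$, all steps from $v$ cost at most $d_v^2\le4(d_v-\mu)^2$. By (1), these contribute at most $4n$ in expectation. Adding up, we obtain:

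**Theorem 2.** *If $n=\lambda\sigma^k$ with an integer $k\ge1$ and $1\le\lambda<\sigma$, then*
$$\mathrm{Avg}(\sigma,n)\le n\left(\frac\sigma\lambda+\frac\lambda4+\frac{\lambda^2}\sigma+7\right).$$

## 4 Deterministic Algorithm

For an arbitrary $X$ no single seed length is suitable, so we collect seeds where they turn out to be needed. Assume $n\ge\sigma$ and set
$$K=\lceil\sigma^{2/3}\rceil,\qquad M=\lceil\sigma^{1/3}\rceil.$$
All answers are stored, and no query is sent to the oracle twice.

The algorithm keeps a set $W$ of substrings, called *contexts*. To *register* $w$ means to add it to $W$ and to find $\mathrm{Left}(w)$ and $\mathrm{Right}(w)$ with $2\sigma$ queries. The *table* of $w$ has a row for each $a\in\mathrm{Left}(w)$ and a column for each $b\in\mathrm{Right}(w)$. Its cell $(a,b)$ stands for the query $awb$. Row $a$ is *unused* while $aw\notin\mathrm{Sub}(I)$, and column $b$ is *unused* while $wb\notin\mathrm{Sub}(I)$. The unused rows and columns play the role of second seeds.

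```
Algorithm 2: ManySeeds
1  register the empty string; I ← any symbol that occurs in X
2  repeat RightStep until it fails
3  while |I| < n do LeftStep
4  return I

Algorithm 3: RightStep
1  w ← the longest proper suffix of I that is in W
2  a ← the symbol such that aw is a suffix of I
3  put each b ∈ Right(w) into the first group that applies:
       (1) awb ∈ Sub(I)
       (2) column b of the table of w is popular
       (3) column b of the table of w is unused
       (4) all remaining symbols
4  for each b, taking the groups in order:
5      if Query(awb) = Yes then                      (cell query)
6          if Query(Ib) = Yes then I ← Ib; break     (confirmation)
7  if Line 6 was reached at least K times and aw ∉ W, register aw
8  fail if I was not extended
```

A step that succeeds in group (3) is a *hit*. A step that succeeds in group (4) is a *miss*. A column of a table becomes *popular* once it has been the outcome of $M$ right misses in that table. LeftStep is the mirror image of RightStep. It uses the longest proper prefix of $I$ in $W$ and searches a column of its table. A row becomes popular once it has been the outcome of $M$ left misses. Both phases share $W$ and the stored answers.

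The saving comes from hits. Each hit shortens the list of unused rows or columns, so a square table with only hits is about half queried. A miss may cost a whole row or column, and we must show that there cannot be too many misses. Groups (1) and (2) take care of the repetitions that would otherwise spoil this count.

## 5 Analysis of the Algorithm

From now on, $W$ is the final set of contexts. For $w\in W$, let $l_w$ and $r_w$ be the numbers of rows and columns of its table. Let $f_w$ be the number of misses in this table during both phases.

The substrings of $X$ form a trie with at most $n$ leaves, and so do their reversals. Therefore
$$\sum_x(|\mathrm{Left}(x)|-1)^+ +\sum_x(|\mathrm{Right}(x)|-1)^+\le2n.\tag{2}$$
Every nonempty context has at least $K$ extensions on one side. Hence $|W|\le1+2n/(K-1)=O(n/K)$.

A *main query* is a cell query made in group (3) or (4) of a successful step. We first show that the other queries are negligible.

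**Lemma 1.** *There are $O(\sigma^{2/3}n)$ queries that are not main queries.*

*Proof.* Registration costs at most $2\sigma|W|$, and the failed step costs at most $2\sigma$.

A step with at least $K$ confirmations either registers a new context or finds that the string in Line 7 is already a context. In the second case that string is the whole of $I$ at the start of the step, by the choice of $w$. The string $I$ is different at the start of every step, except for the last right step and the first left step. So at most $2|W|+1$ steps have $K$ or more confirmations. There are $n$ steps in all, and thus at most $Kn+\sigma(2|W|+1)$ confirmations.

Every cell query in group (1) is followed by a confirmation. The cell queries in group (2) lie in popular rows and columns. There are at most $n/M$ of these, each with at most $\sigma$ cells. The total is $O(Kn+\sigma n/K+\sigma n/M)=O(\sigma^{2/3}n)$. ∎

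Next we bound the cost of one table. Let $c=2-\sqrt2$, so that $c^2/2=2c-1$.

**Lemma 2.** *The number of main queries in the table of $w$ is at most*
$$c\sigma\left(\frac{l_w+r_w}2+f_w\right)+\frac\sigma2.$$

*Proof.* Drop the subscript $w$, and let $s=\max\{l,r\}$, $t=\min\{l,r\}$ and $g=(t-f)^+$. We show that at least $\binom g2$ cells receive no main query.

Delete every row searched by a right miss and every column searched by a left miss. An $l'\times r'$ table survives, with $l'+r'\ge l+r-f$. All main queries in it are made by hits. The main queries of a right hit lie in unused columns, and the hit makes one of these columns used. The symmetric statement holds for left hits.

Let $a_1,\dots,a_p$ be the surviving rows searched by right hits, in the order of their first hits. From the start of the first hit of $a_i$ onward, the unused columns lie in a fixed set of size at most $r-i+1$. So right hits make at most $\min\{r',r-i+1\}$ main queries in the surviving part of row $a_i$.

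When the left phase starts, the rows $a_1,\dots,a_p$ and all deleted rows are used. At most $l'-p$ rows are then unused. Order the surviving columns searched by left hits according to their first hits. Left hits make at most $l'-p-j+1$ main queries in the $j$-th of them. Their total in the surviving table is at most
$$\sum_{j=1}^{r'}(l'-p-j+1)^+=\sum_{i=p+1}^{l'}\min\{r',l'-i+1\}.$$

The surviving table thus receives at most $\sum_{i=1}^{l'}\min\{r',s-i+1\}$ main queries. The number of its other cells is at least
$$\sum_{i=1}^{l'}(r'-s+i-1)^+=\binom{(l'+r'-s)^+}2\ge\binom g2.$$

So there are at most $st-g^2/2+\sigma/2$ main queries in the whole table. From $(g-cs)^2\ge0$ and $g\ge t-f$ we get
$$st-\frac{g^2}2\le s\left((1-c)t+\frac{c^2}2s+cf\right)=cs\left(\frac{s+t}2+f\right)-s\left(1-\frac{3c}2\right)(s-t).$$
Since $c<2/3$ and $t\le s\le\sigma$, the lemma follows. ∎

It remains to show that table sizes and misses draw on the same budget, namely (2).

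**Lemma 3.** $\displaystyle\sum_{w\in W}(l_w+r_w+2f_w)\le2n+O(M|W|)$.

*Proof.* Consider the set of symbols that follow a string $x$ inside the current $I$. A step *branches $x$ on the right* if this set is nonempty and the step enlarges it. Branching on the left is defined symmetrically. During the whole run, $x$ is branched at most $(|\mathrm{Right}(x)|-1)^+$ times on the right and at most $(|\mathrm{Left}(x)|-1)^+$ times on the left. By (2), the number of branchings of strings outside $W$ is at most
$$2n-\sum_{w\in W}(l_w+r_w-2).\tag{3}$$
We find two such branchings for almost every miss.

Let $I_R$ be the value of $I$ at the end of the right phase, and let $W'=W\cup\{I_R\}$. A right miss with context $w$ and outcome $b$ is *exceptional* if $wb$ is a prefix, not necessarily proper, of a member of $W'$. Map such a pair $(w,b)$ to a shortest member $y$ of $W'$ with prefix $wb$. Then $w$ is the longest proper prefix of $y$ in $W'$, so the map is injective. Each pair is the outcome of at most $M$ right misses, because its column then becomes popular. Hence at most $M(|W|+1)$ right misses are exceptional.

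Consider a right miss that is not exceptional, with row $a$, context $w$ and outcome $b$. Before the step, $wb$ occurs in $I$ but is not a prefix of $I$, and $awb$ does not occur in $I$. So the step branches $wb$ on the left, and $wb\notin W$. This is the first branching.

For the second, let $x$ denote the longest suffix of the current $I$ that also occurs earlier in $I$. After any right miss, $x$ equals the context followed by the outcome. In particular, $x=wb$ after our miss. Suppose a later right step appends $b'$. Either $xb'$ already occurs in $I$, and $x$ becomes $xb'$, or the step branches $x$ on the right. Until the second case occurs, $x$ keeps the prefix $wb$ and so stays outside $W$.

The second case occurs at the latest in the next right miss, if there is one. Indeed, that miss turns $x$ into $w'b'$ with $w'\in W$, and this cannot equal $xb'$. So every nonexceptional right miss, except possibly the last, is followed by a right branching outside $W$ no later than the next miss. These branchings are distinct for different misses.

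All the branchings found so far take place in the right phase. The mirror argument, with $X$ in place of $I_R$, handles the left misses and finds branchings that take place in the left phase. Altogether there are at least $2\sum_wf_w-4M(|W|+1)-2$ branchings outside $W$. Comparing with (3) proves the lemma. ∎

We can now bound the total cost.

**Theorem 3.** *For all $n\ge\sigma\ge2$,*
$$\mathrm{Det}(\sigma,n)\le(2-\sqrt2)\,\sigma n+O(\sigma^{2/3}n).$$

*Proof.* By Lemmas 2 and 3, ManySeeds makes at most $c\sigma n+O(\sigma M|W|)$ main queries. We have $\sigma M|W|=O(\sigma Mn/K)=O(\sigma^{2/3}n)$. Lemma 1 covers the other queries. ∎

## 6 Lower Bounds

An algorithm may ask strings of any length, so we begin with a normal form. Call a deterministic algorithm *cautious* if it satisfies three conditions:

- It never repeats a query.
- It asks a string only after all its nonempty proper substrings have been answered Yes.
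- It eventually asks $X$ itself.

A cautious algorithm asks every nonempty substring of $X$. Each of its queries answered No is a *minimal nonsubstring*, that is, a nonsubstring whose proper substrings all occur in $X$.

**Lemma 4.** *Suppose a deterministic algorithm is correct on a family of strings. Then there is a cautious algorithm whose number of No answers, on each string of the family, is at most the number of queries of the original algorithm.*

*Proof.* To simulate $\mathrm{Query}(S)$, go through the nonempty substrings of $S$ in order of increasing length, reusing old answers, and stop at the first No. This produces at most one new No. At the end, simulate a query for the output, which produces none. ∎

It therefore suffices to count the No answers of cautious algorithms. Let $\mathrm{No}_j$ be the number of queries of length $j$ answered No. The next lemma shows that Line 1 of AllSeeds is essentially unavoidable.

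**Lemma 5.** *There is an absolute constant $C$ with the following property. Let $\sigma\ge16$, $k\ge1$ and $\lambda=n/\sigma^k\ge1/4$. On a uniformly random $X$, every cautious algorithm has*
$$\mathbb E\,\mathrm{No}_{k+1}\ge\frac{\sigma n}\lambda\exp\left(-\frac{C\ln(2+\lambda)}\lambda\right)-n.$$

*Proof.* Let $Q$ be the number of queries of length $k+1$, so that $\mathrm{No}_{k+1}\ge Q-n$. Put $m=n-k$, $N=m+1$ and $V=\sigma^k$, and let $d=(d_v)$ be the vector of $k$-gram counts. We claim that the number of strings with a given $d$ and a given value $Q=q$ is at most
$$\frac{q^m}{m!}\prod_v d_v!.\tag{4}$$

Label the occurrences of each $v$ by $1,\dots,d_v$ in any order, and call the pairs (gram, label) *tokens*. Each string has $\prod_v d_v!$ labelings. A labeled string is determined by its $m$ *links*, the ordered pairs of consecutive tokens. Each link spells a $(k+1)$-gram. Let $m_j$ be the number of occurrences in $X$ of the $j$-th queried $(k+1)$-gram. Every substring is queried, so $m_1+\dots+m_q=m$.

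Given $d$ and $m_1,\dots,m_q$, the following random process simulates the algorithm and guesses the links. It aborts if it gets stuck.

- A query of length at most $k$ is answered from $d$.
- The $j$-th query of length $k+1$ is answered from $m_j$. Let $v$ and $v'$ be its first and last $k$-grams. Suppose $x$ tokens of $v$ still lack a successor and $y$ tokens of $v'$ still lack a predecessor. Choose $m_j$ links between them uniformly from the $(x)_{m_j}(y)_{m_j}/m_j!$ possible matchings, where $(x)_i$ is the falling factorial.
- A longer query is answered Yes exactly when a chain of links already chosen spells it.

If all guesses so far are right, the last rule gives the true answer, because every $(k+1)$-gram of the query has been asked before. Along a run with correct guesses, the falling factorials for successors multiply to $\prod_v d_v!$, and so do those for predecessors. Thus every labeled string with the given data is produced with probability at least $\prod_jm_j!/\prod_v(d_v!)^2$. The number of these labeled strings is at most the reciprocal of this probability. The sum of $1/\prod_jm_j!$ over all $(m_j)$ is $q^m/m!$. Dividing by the number of labelings gives (4).

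Let $H$ denote entropy in nats. By (4) and Jensen's inequality,
$$n\ln\sigma=H(X)\le H(d)+H(Q)+\mathbb E\sum_v\ln d_v!+m\ln\mathbb EQ-\ln m!.$$
Put $B=V\ln(e(1+\lambda))$. Then $H(d)\le\ln\binom{N+V}V\le B$. Also $H(Q)\le(k+1)\ln\sigma$ and $\ln m!\ge m\ln m-m$. Finally, $\ln j!\le j\ln j-j+\ln(e(1+j))$ for all $j\ge0$. By concavity and (1), which holds for every $\lambda$,
$$\mathbb E\sum_v\ln d_v!\le N\ln\frac{\mathbb E\sum_vd_v^2}N-N+B\le N\ln(1+\lambda)-N+B.$$
Substituting these bounds gives
$$\mathbb EQ\ge\frac{m\sigma}{1+\lambda}\exp\left(-\frac{2B+\ln(\sigma(1+\lambda))}m\right).$$

Our assumptions imply $n\ge4k$, $k\le\ln(4n)$ and $\sigma(1+\lambda)\le5n$. Since $n\ge\lambda$, each of $B/m$, $\ln(5n)/m$, $\ln(n/m)$ and $\ln(1+1/\lambda)$ is $O(\ln(2+\lambda)/\lambda)$. The lemma follows. ∎

We turn to the cost of ordering the $(k+1)$-grams. An occurrence of a $k$-gram $v$ in $X$ is a *junction* if it is preceded by some symbol $a$ and followed by some symbol $b$, and both $av$ and $vb$ occur exactly once in $X$. Let $s_v$ be the number of junctions at $v$.

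View $X$ as the sequence of its $(k+1)$-grams, and cut this sequence at some junctions. Reorder the pieces, keeping the first and the last in place, so that adjacent pieces meet in the same $k$-gram. We call the resulting string $X'$ a *rearrangement* of $X$. It has the same multiset of $(k+1)$-grams and the same first $k$ symbols. Conversely, $X$ is a rearrangement of $X'$. Wherever two pieces meet in $X'$, the two adjacent $(k+1)$-grams spell a $(k+2)$-gram, which we call a *seam word*.

**Lemma 6.** *A minimal nonsubstring of $X$ that occurs in a rearrangement $X'$ is a seam word of $X'$.*

*Proof.* If a seam word $avb$ occurs in $X$, then its two pieces are also adjacent in $X$, in the same order, because $av$ and $vb$ are unique. So any occurrence in $X'$ of a nonsubstring of $X$ contains a seam word that is absent from $X$. A minimal nonsubstring must equal that word. ∎

**Lemma 7.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the following holds. If $X$ is uniform on a family of strings of length $n$ that is closed under rearrangement, then every cautious algorithm has*
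$$\mathbb E\,\mathrm{No}_{k+2}\ge\left(\frac14-\varepsilon\right)\mathbb E\sum_vs_v^2-C_\varepsilon n.$$

*Proof.* Fix $v$ and suppose $s=s_v\ge2$. Cut at all $s$ junctions at $v$. The $(s-1)!$ orders of the middle pieces give distinct strings, and cutting any of them at its junctions at $v$ gives the same pieces. These strings therefore form an equivalence class. We condition on the class.

Let $a_1,\dots,a_s$ be the symbols before the junctions and $b_1,\dots,b_s$ the symbols after them. A member of the class is determined by the permutation $\pi$ for which its seam words are $a_ivb_{\pi(i)}$. So $\pi$ is uniform on a set $\Pi$ containing a $1/s$ fraction of all permutations.

The first query that distinguishes two members is a minimal nonsubstring of one and occurs in the other. By Lemma 6 it has the form $a_ivb_j$, which we call the cell $(i,j)$. Hence, on this class, the algorithm acts as a decision tree that asks whether $\pi(i)=j$. This tree eventually asks every cell $(i,\pi(i))$. Extend it to all permutations by asking every remaining cell once the answers become inconsistent with $\Pi$.

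For the moment, let $\pi$ be uniform on all permutations. Fix $h=\lfloor s/2\rfloor$ disjoint pairs $\{i,i'\}$, and condition on each set $\{\pi(i),\pi(i')\}$. What remains is one independent fair bit for each block $\{i,i'\}\times\{\pi(i),\pi(i')\}$. Answers outside a block do not depend on its bit. So the first query in each block is answered No with probability $1/2$, given the past. The number $Y$ of blocks whose first answer is No is therefore binomial with parameters $h$ and $1/2$.

We now restore the condition $\pi\in\Pi$. For $\theta>0$, Jensen's inequality gives
$$\exp\big(\theta\,\mathbb E[h/2-Y\mid\pi\in\Pi]\big)\le s\,\mathbb E\,e^{\theta(h/2-Y)}\le s\,e^{\theta^2h/8}.$$
Optimizing $\theta$ yields $\mathbb E[Y\mid\pi\in\Pi]\ge h/2-\sqrt{(h\ln s)/2}$.

A No in the block of $\{i,i'\}$ is at $(i,\pi(i'))$ or $(i',\pi(i))$, and these cells are different for different pairs. Average over the choice of the $h$ pairs. The expected number of No answers to queries of the form $avb$ is then at least
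$$\binom s2\left(\frac12-\sqrt{\frac{\ln s}{s-1}}\right)\ge\left(\frac14-\varepsilon\right)s^2-C_\varepsilon s.$$
The last expression is also a lower bound when $s\le1$, provided $C_\varepsilon\ge1$. Now sum over $v$ and use $\sum_vs_v\le n$. ∎

Lemmas 5 and 7 count queries of different lengths, so their bounds add. This gives our main theorem.

**Theorem 4.** *Let $n=\lambda\sigma^k$ with an integer $k\ge1$ and $1\le\lambda<\sigma$. Then*
$$\mathrm{Avg}(\sigma,n)=\Theta\left(n\left(\frac\sigma\lambda+\lambda\right)\right).$$
*As $\min\{\lambda,\sigma/\lambda\}\to\infty$, uniformly in $k$,*
$$\mathrm{Avg}(\sigma,n)=(1+o(1))\,n\left(\frac\sigma\lambda+\frac\lambda4\right).$$
*In particular, as $\sigma\to\infty$,*
$$\liminf_{n\to\infty}\frac{\mathrm{Avg}(\sigma,n)}n=(1+o(1))\sqrt\sigma,\qquad\limsup_{n\to\infty}\frac{\mathrm{Avg}(\sigma,n)}n=\Theta(\sigma).$$

*Proof.* The upper bounds in the first two statements follow from Theorem 2. We always have the information-theoretic bound $\mathrm{Avg}(\sigma,n)\ge n\log_2\sigma\ge n$. It settles the case $\sigma<16$. It also shows that, for the first statement, a lower bound with an additive loss of $O(n)$ suffices. Assume $\sigma\ge16$.

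If $\lambda>\sigma/4$, apply Lemma 5 with $k+1$ in place of $k$. Its parameter is then $\lambda/\sigma\in(1/4,1)$, and it gives $\Omega(\sigma n)-n$, as required.

Let $\lambda\le\sigma/4$. There are $n-k-1$ interior positions of $k$-grams. By a union bound, each fails to be a junction with probability at most $2n/\sigma^{k+1}=2\lambda/\sigma$. Using the Cauchy–Schwarz inequality and $(k+1)/n\le2/\sigma$, we get
$$\mathbb E\sum_vs_v^2\ge\frac{(\mathbb E\sum_vs_v)^2}{\sigma^k}\ge n\lambda\left(1-\frac{2\lambda}\sigma\right)^4.$$
For $0<\varepsilon<1/4$, Lemmas 4, 5 and 7 now give
$$\frac{\mathrm{Avg}(\sigma,n)}n\ge\frac\sigma\lambda\,e^{-C\ln(2+\lambda)/\lambda}+\left(\frac14-\varepsilon\right)\lambda\left(1-\frac{2\lambda}\sigma\right)^4-C_\varepsilon-1.$$
Taking $\varepsilon=1/8$ proves the first statement. Taking $\varepsilon$ arbitrarily small proves the second.

If $\min\{\lambda,\sigma/\lambda\}\le\sigma^{1/4}$, the cost per symbol is $\Omega(\sigma^{3/4})$. Otherwise the second statement applies. We have $\sigma/\lambda+\lambda/4\ge\sqrt\sigma$, with asymptotic equality at $\lambda=\lceil2\sqrt\sigma\rceil$. This gives the lower limit. The upper limit follows from the first statement and the choice $\lambda=1$. ∎

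In the worst case there is no such dip. For every large $n$, we can make almost all positions junctions with nearly $\sigma$ alternatives.

**Theorem 5.** *For every $\sigma$ and all sufficiently large $n$,*
$$\mathrm{Det}(\sigma,n)\ge(\sigma/2-4)\,n.$$
*This also holds if the oracle returns the number of occurrences, in which case $(\sigma+1)n/2+2\sigma$ deterministic queries suffice. Moreover, for every $\varepsilon>0$, every sufficiently large $\sigma$, and all $n$ sufficiently large in terms of $\sigma$, we have $\mathrm{Ran}(\sigma,n)\ge(1/4-\varepsilon)\sigma n$.*

*Proof.* For the upper bound, obtain the symbol counts with $\sigma$ queries and apply Theorem 1. For the lower bounds we may fix $\sigma\ge9$ and let $n\to\infty$.

*The hard family.* Choose a symbol $\#\in\Sigma$ and put $\Sigma_0=\{\#\}$. Let $\Sigma_1,\dots,\Sigma_k\subseteq\Sigma\setminus\{\#\}$ have sizes in $\{\sigma-2,\sigma-1\}$, and set $L=(k+1)\prod_i|\Sigma_i|$. Take the largest $k$ with $(k+1)(\sigma-2)^k+k\le n$. For large $n$ we have $k\ge2$ and $(k+1)(\sigma-1)^k>n$. By raising the sizes one at a time, we can arrange that
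$$\frac{\sigma-2}{\sigma-1}(n-k)\le L\le n-k.$$

Consider the infinite sequences whose $i$-th symbol lies in $\Sigma_{i\bmod(k+1)}$. Form the directed graph whose vertices are their $k$-grams and whose arcs are their $(k+1)$-grams. It has $L$ arcs and is strongly connected. The position or absence of $\#$ in a vertex determines which set $\Sigma_i$ the vertex omits. Its in-degree and out-degree both equal $|\Sigma_i|$. So the graph has an Euler circuit.

Start the circuit at a vertex ending in $\#$. It spells a string of length $L+k$, which we pad on the right with $\#$'s to length $n$. The $(k+1)$-grams added by the padding end in runs of $2,3,\dots$ copies of $\#$. Thus $\#^{k+1}$ is the only $(k+1)$-gram that can repeat. Let $\mathcal F$ consist of all strings with the same multiset of $(k+1)$-grams and the same first $k$ symbols. It is closed under rearrangement.

Fix $X\in\mathcal F$, and consider the vertices that contain $\#$, other than the first and last $k$-grams of $X$. Each occurs at least $\sigma-2$ times, and all its occurrences are junctions. The total number $J$ of these junctions satisfies
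$$J\ge\frac{k}{k+1}L-2\sigma\ge\left(\frac{\sigma-2}{\sigma-1}-o(1)\right)n.\tag{5}$$

*Randomized algorithms.* Every member of $\mathcal F$ has $\sum_vs_v^2\ge(\sigma-2)J$. Apply Lemmas 4 and 7 for each setting of the coins, with $X$ uniform on $\mathcal F$, and average. Together with (5), this gives the bound on $\mathrm{Ran}$.

*Deterministic algorithms.* Take a cautious algorithm that is correct on $\mathcal F$. An adversary answers No whenever some member of $\mathcal F$ consistent with the earlier answers avoids the query. Its Yes answers eliminate no member. So at the end exactly one $X\in\mathcal F$ avoids all the strings answered No.

Consider two of the $J$ junctions of $X$ at the same $v$, with surroundings $avb$ and $a'vb'$. Call this pair *unchecked* if neither $avb'$ nor $a'vb$ was queried. These two strings are absent from $X$, and different pairs give different strings.

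Suppose two unchecked pairs $\{i,i'\}$ and $\{j,j'\}$ lie at positions $i<j<i'<j'$. Cut at these four junctions and replace the order $P_0P_1P_2P_3P_4$ of the pieces by $P_0P_3P_2P_1P_4$. This is a rearrangement different from $X$, and none of its four seam words was queried. By Lemma 6 it avoids every string answered No, a contradiction.

So the unchecked pairs form a noncrossing, hence outerplanar, graph on $J$ points. There are at most $2J$ of them. Every other pair accounts for its own No. By (5), for large $n$ the number of No answers is at least
$$\frac{\sigma-3}2J-2J=\frac{\sigma-7}2J\ge\frac{\sigma-8}2\,n.$$

*Counting queries.* A string of length at most $k+1$ has the same count in all members of $\mathcal F$. The same holds for a longer power of $\#$. Indeed, no member begins with $\#^k$, and there is at most one occurrence of a gram $a\#^k$ with $a\ne\#$, so all copies of $\#^{k+1}$ lie in one run. Every other string occurs at most once. Hence on $\mathcal F$ a counting query can be simulated by one Yes/No query, and the deterministic bound applies. ∎

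## 7 Final Remarks

For large alphabets and long strings, the leading constant of the deterministic complexity lies between $1/2$ and $2-\sqrt2$. We have not determined it. By Theorem 1, a lower bound above $1/2$ would need an adversary that does not fix the symbol counts in advance. An algorithm might improve on Theorem 3 by choosing the order within groups (3) and (4), which ManySeeds leaves arbitrary. The randomized constant lies between $1/4$ and $1/2$.

Theorem 4 gives only the order of magnitude when $n$ is within a constant factor of a power of $\sigma$. The exact shape of these peaks is open. Finally, because of its error term, Theorem 3 gives no improvement for small alphabets. We do not know whether DNA strings can be reconstructed deterministically with $(3-\varepsilon)n$ queries for some $\varepsilon>0$.
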